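# A SHORT PROOF OF THE BIAS AND VARIANCE FORMULAS FOR TWO-STEP ESTIMATION IN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

Fan and Zhang (1999) found the asymptotic conditional bias and variance, at a fixed point, of their two-step estimator of a coefficient function with four continuous derivatives when the other coefficient functions have two. We give a short, self-contained proof of their theorem. The observations are independent and identically distributed, as in their paper, and our moment, smoothness and bandwidth conditions are no stronger than theirs. The proof identifies the equivalent kernel of the two steps combined, after which the variance is a single kernel average. The averages involved are handled by one lemma, which follows from Bernstein's inequality. No smoothness of the kernel is needed.

*Key words and phrases.* Varying coefficient models, two-step estimator, equivalent kernel, conditional bias and variance.

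## 1. Introduction.

**1.1. Background.** In the varying coefficient model of Cleveland, Grosse and Shyu (1991) and Hastie and Tibshirani (1993), a response $Y$ depends on a scalar $U$ and a vector $\mathbf X=(X_1,\dots,X_p)^T$ through

$$
Y=\mathbf X^T\mathbf a(U)+\varepsilon,\qquad E(\varepsilon\mid U,\mathbf X)=0,\qquad \operatorname{var}(\varepsilon\mid U,\mathbf X)=\sigma^2(U),
\tag{1.1}
$$

where $\mathbf a=(a_1,\dots,a_p)^T$ is unknown. If $a_p$ is smoother than the other components, a local fit with one bandwidth passes their approximation errors on to the estimate of $a_p$. Fan and Zhang (1999) overcame this by smoothing twice. Their main result, Theorem 2 of that paper, gives the conditional bias and variance of the resulting estimator, and hence the mean-squared error rate $n^{-8/9}$ for suitable bandwidths.

Cai (2002) carried the method over to likelihood models, and Fan and Zhang (2008) survey the area. Peng, Xie and Zhao (2018) reached the same rate by smoothing least-squares fits on disjoint blocks of observations. This simplifies the dependence between the initial estimates, but it changes the estimator and its variance constant. For the theorem itself, the simplest earlier proof known to us is the original one.

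**1.2. Estimation method and idea of the proof.** Let $(U_i,\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(U,\mathbf X,Y)$. Fix a point $u_0$, a kernel $K$ and bandwidths $h_0,h_2$. The initial estimate $\hat{\mathbf a}_0(u)=(\hat a_{1,0}(u),\dots,\hat a_{p,0}(u))^T$ is the component $\mathbf b_0$ of the minimizer of

$$
\sum_{k}\big[Y_k-\mathbf X_k^T\{\mathbf b_0+\mathbf b_1(U_k-u)\}\big]^2K\Big(\frac{U_k-u}{h_0}\Big).
\tag{1.2}
$$

The two-step estimate $\hat a_{p,\mathrm{TS}}(u_0)$ is the component $c_0$ of the minimizer of

$$
\sum_{i}\Big[Y_i-\sum_{j<p}\hat a_{j,0}(U_i)X_{ij}-X_{ip}\sum_{r=0}^3c_r(U_i-u_0)^r\Big]^2K\Big(\frac{U_i-u_0}{h_2}\Big).
\tag{1.3}
$$

The hard part of the original proof is the variance, because both steps use the same errors. Fan and Zhang split it into three quadratic forms, expand each of them, and recombine the results by Kronecker product algebra. The third form involves a fivefold sum, whose evaluation is not written out. They also rely on a uniform convergence theorem of Mack and Silverman (1982), which asks for a bounded Lipschitz kernel and a uniform bound on higher conditional moments.

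We make two changes. First, we simplify the weight of each response before squaring it. The contributions of the two steps then combine through a one-line matrix identity, and none of the three quadratic forms has to be computed. Second, (1.3) uses the initial estimate at no more than $n$ points, so a union bound replaces the uniform convergence theorem.

The tools are standard. Equivalent kernels and polynomial reproduction come from the theory of a single local fit [Ruppert and Wand (1994), Fan and Gijbels (1996), Section 3.2]. Interchanging the sums of two smoothing steps is familiar from additive models [e.g., Fan, Härdle and Mammen (1998)]. Truncation is used as in Mack and Silverman (1982). Bernstein's inequality with a union bound over sample points is a common device; see Gao, Gan and Ghosal (2026) for a recent instance. Our bias calculation is the Taylor argument of Fan and Zhang in shorter notation.

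**1.3. Outline of the paper.** Section 2 writes the estimator as a weighted sum of the responses. Section 3 states the theorem, and Section 4 proves it.

## 2. Formulas for the estimators.

Let $e=(0,\dots,0,1)^T\in\mathbb R^p$, $Q=I_p-ee^T$ and $z(t)=(1,t,t^2,t^3)^T$. For a symmetric kernel $K$, put

$$
t_i=\frac{U_i-u_0}{h_2},\qquad t_{ik}=\frac{U_k-U_i}{h_0},\qquad K_{ik}=K_{ki}=\frac{K(t_{ik})}{nh_0}.
$$

The normalized Gram matrices of (1.2) at $u=U_i$ and of (1.3) are

$$
S_i=\sum_kK_{ik}\begin{pmatrix}\mathbf X_k\\ t_{ik}\mathbf X_k\end{pmatrix}\begin{pmatrix}\mathbf X_k\\ t_{ik}\mathbf X_k\end{pmatrix}^{T},
\qquad
M=\frac1{nh_2}\sum_iK(t_i)z(t_i)z(t_i)^TX_{ip}^2 .
$$

When they are invertible, define

$$
A_{ik}=(I_p,0)\,S_i^{-1}(I_p,\,t_{ik}I_p)^T,\qquad w_i=K(t_i)\,(1,0,0,0)M^{-1}z(t_i).
$$

The normal equations give

$$
\hat{\mathbf a}_0(U_i)=\sum_kK_{ik}A_{ik}\mathbf X_kY_k,
\tag{2.1}
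$$

$$
\hat a_{p,\mathrm{TS}}(u_0)=\frac1{nh_2}\sum_iw_iX_{ip}\{Y_i-\mathbf X_i^TQ\,\hat{\mathbf a}_0(U_i)\}.
\tag{2.2}
$$

Only indices $i$ with $K(t_i)\ne0$ enter (2.2). Inserting (2.1) in (2.2) and collecting the terms in $Y_k$ yields

$$
\hat a_{p,\mathrm{TS}}(u_0)=\frac1{nh_2}\sum_k\ell_k\mathbf X_kY_k,
\qquad
\ell_k=w_ke^T-\sum_iK_{ik}w_i\,e^T\mathbf X_i\mathbf X_i^TQA_{ik}.
\tag{2.3}
$$

The row vectors $\ell_k$ depend only on the design $\mathscr D=\{(U_i,\mathbf X_i):1\le i\le n\}$.

## 3. Main result.

Let $f$ be the density of $U$, and write

$$
\Omega(u)=E(\mathbf X\mathbf X^T\mid U=u),\qquad \Omega=\Omega(u_0)=(r_{jl}),\qquad \mu_j=\int t^jK(t)\,dt,\qquad \nu_j=\int t^jK^2(t)\,dt.
$$

We use $|\cdot|$ for the Euclidean norm and the associated operator norm. The conditions are as follows.

1. $E|\mathbf X|^{2s}<\infty$ for some $s>2$.
2. The derivatives $a_1'',\dots,a_p''$ and $a_p^{(4)}$ exist and are continuous near $u_0$.
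3. The functions $f(\cdot)$, $\Omega(\cdot)$ and $\sigma^2(\cdot)$ are continuous at $u_0$, with $f(u_0)>0$ and $\Omega$ nonsingular.
4. $K$ is a compactly supported symmetric probability density with $\nu_0<\infty$.
5. $h_2\to0$, $h_0/h_2\to0$ and $nh_0^{s/(s-2)}\to\infty$.

Nonsingularity of $\Omega$, finiteness of $\nu_0$ and continuity of $\sigma^2$ at $u_0$ are tacit in Fan and Zhang (1999), whose variance formula presupposes them. Everything else follows from their conditions 1–7. In particular, condition 5 holds as soon as their condition 7, read with $|\log h_0|$, holds for one $\gamma>s/(s-2)$.

The equivalent kernel of a local cubic fit is

$$
K^*(t)=\frac{\mu_4-\mu_2t^2}{\mu_4-\mu_2^2}\,K(t).
$$

It satisfies

$$
\int K^*=1,\qquad \int t^4K^*=\frac{\mu_4^2-\mu_2\mu_6}{\mu_4-\mu_2^2},\qquad \int K^{*2}=\frac{\mu_4^2\nu_0-2\mu_4\mu_2\nu_2+\mu_2^2\nu_4}{(\mu_4-\mu_2^2)^2}.
\tag{3.1}
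$$

**THEOREM 1.** *Under conditions 1–5, the estimator $\hat a_{p,\mathrm{TS}}(u_0)$ is well defined with probability tending to one, and*

$$
\operatorname{bias}(\hat a_{p,\mathrm{TS}}(u_0)\mid\mathscr D)
=\frac1{4!}\,\frac{\mu_4^2-\mu_2\mu_6}{\mu_4-\mu_2^2}\,a_p^{(4)}(u_0)h_2^4
-\frac{\mu_2h_0^2}{2r_{pp}}\sum_{j=1}^{p-1}r_{pj}a_j''(u_0)+o_P(h_2^4+h_0^2),
\tag{3.2}
$$

$$
\operatorname{var}(\hat a_{p,\mathrm{TS}}(u_0)\mid\mathscr D)
=\frac{\mu_4^2\nu_0-2\mu_4\mu_2\nu_2+\mu_2^2\nu_4}{nh_2f(u_0)(\mu_4-\mu_2^2)^2}\;e^T\Omega^{-1}e\;\{\sigma^2(u_0)+o_P(1)\}.
\tag{3.3}
$$

These are the two formulas of Fan and Zhang's Theorem 2. If $h_2\asymp n^{-1/9}$ and $h_0=O(h_2^2)$, the conditional mean-squared error is $O_P(n^{-8/9})$. Condition 5 allows such a choice when $s>18/7$.

**REMARK 1.** Suppose that $a_p$ has only two continuous derivatives and that the second step is local linear. The proof applies with $z(t)=(1,t)^T$, $K^*=K$ and a second-order expansion of $a_p$. The bias becomes $\frac12\mu_2a_p''(u_0)h_2^2+o_P(h_2^2)$, and $\nu_0$ replaces $\int K^{*2}$ in the variance. This gives their Theorem 4.

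## 4. Proofs.

Sections 4.1 and 4.2 contain the complete proof for bounded $K$, which includes every kernel covered by the original argument. Section 4.3 is needed only for unbounded $K$.

Rescaling $K$ and both bandwidths by a common factor changes neither the estimator nor the formulas. We may therefore assume that $K$ vanishes outside $[-1,1]$. Put

$$
\Gamma=f(u_0)\Omega,\qquad \rho=h_0/h_2,\qquad N=\{k:|t_k|\le2\}.
$$

Throughout, $n$ is large and $C$ denotes a generic constant. Since $\rho\le1$, we have $\ell_k=0$ for $k\notin N$.

**4.1. Kernel averages.** We use the following case of Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Chapter 2]. If $\xi_1,\dots,\xi_m$ are i.i.d. with $|\xi_1|\le B$ and $E\xi_1^2\le B$, then their average $\bar\xi$ satisfies

$$
P(|\bar\xi-E\xi_1|>\eta)\le2\exp\{-m\eta^2/(4B)\},\qquad 0<\eta\le1.
$$

**LEMMA 1.** *Assume conditions 1, 3 and 5. Let $L$ and $G$ be bounded Borel functions vanishing outside $[-1,1]$ and $[-3,3]$, respectively. Then*

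$$
\frac1{nh_2}\sum_kG(t_k)\mathbf X_k\mathbf X_k^T=\Gamma\int G+o_P(1)
\tag{4.1}
$$

*and, uniformly in $1\le i\le n$,*

$$
\frac1{nh_0}\sum_kL(t_{ik})G(t_k)\mathbf X_k\mathbf X_k^T=\Gamma\int L(x)G(t_i+\rho x)\,dx+o_P(1).
\tag{4.2}
$$

**PROOF.** Each claim compares $n^{-1}\sum_kg(U_i,U_k)\mathbf X_k\mathbf X_k^T$ with $\Gamma\int g(U_i,v)\,dv$, for a nonrandom function $g=g_n$ such that

$$
|g|\le C/h_0,\qquad \int|g(u,v)|\,dv\le C,\qquad g(u,v)=0\ \text{ for }|v-u_0|>3h_2 .
$$

Let $\tau=n^{1/s}$, so that $nh_0/\tau^2\to\infty$ by condition 5. Let $Z_k=\mathbf X_k\mathbf X_k^T1\{|\mathbf X_k|^2\le\tau\}$. Since $nP(|\mathbf X|^{2s}>n)\to0$, we may replace every $\mathbf X_k\mathbf X_k^T$ by $Z_k$. The term $k=i$ then contributes at most $C\tau/(nh_0)=o(1)$.

Given $U_i=u$, the terms $g(u,U_k)Z_k$ with $k\ne i$ are i.i.d. We have $E|\mathbf X_k\mathbf X_k^T-Z_k|\le\tau^{1-s}E|\mathbf X|^{2s}\le C\tau/n$. Hence, by condition 3, their mean is

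$$
\int g(u,v)f(v)\Omega(v)\,dv+O\Big(\frac{\tau}{nh_0}\Big)=\Gamma\int g(u,v)\,dv+o(1),
$$

uniformly in $u$. Each entry of such a term is bounded by $C\tau/h_0$ and has absolute mean at most $C$, so its second moment is also $O(\tau/h_0)$.

Apply Bernstein's inequality conditionally on $U_i$, and sum over $i$ and the entries. The probability that some entry of one of the $n$ averages differs from its conditional mean by more than $\eta$ is at most $2p^2n\exp\{-\eta^2nh_0/(C\tau)\}$. This tends to zero, because $nh_0/\tau\ge n^{1/s}$ eventually. □

Applying the lemma to $|L|$ and $|G|$ and taking traces shows that the sums of the norms of the terms in (4.1) and (4.2) are uniformly $O_P(1)$. Thus an additional factor that is uniformly $o_P(1)$ makes such a sum uniformly $o_P(1)$. We use this without further comment.

For arrays $(\xi_k)_{k\in N}$ of scalars, vectors or matrices, write

$$
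\|\xi\|_n^2=\frac1{nh_2}\sum_{k\in N}|\xi_k|^2|\mathbf X_k|^2,
\qquad\text{and}\qquad
\xi_k\simeq\xi_k'\ \text{ if }\ \|\xi-\xi'\|_n=o_P(1).
$$

Since $f(\cdot)\operatorname{tr}\Omega(\cdot)$ is bounded near $u_0$, every Borel function $H$ satisfies

$$
E\|H(t_k)\|_n^2\le C\int H^2 .
\tag{4.3}
$$

In particular $\|1\|_n=O_P(1)$, so an array that is uniformly $o_P(1)$ is $\simeq0$. Also, $\int L(x)G(\cdot+\rho x)\,dx\to G\int L$ in $L^2(\mathbb R)$, by Minkowski's inequality and the continuity of translation. Hence (4.2) and (4.3) give

$$
\frac1{nh_0}\sum_kL(t_{ik})G(t_k)\mathbf X_k\mathbf X_k^T\simeq\Gamma\,G(t_i)\int L .
\tag{4.4}
$$

**4.2. Proof of Theorem 1 for bounded kernels.** Use (4.2) with $L(x)=x^rK(x)$ and $G=1_{[-3,3]}$, and (4.1) with $G(t)=t^rK(t)$. Uniformly in $i\in N$,

$$
S_i=S+o_P(1),\quad\text{where } S=\operatorname{diag}(\Gamma,\mu_2\Gamma),
\qquad
M=\Gamma_{pp}(\mu_{j+l})_{0\le j,l\le3}+o_P(1).
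$$

Both limits are positive definite, since $\Gamma$ is positive definite and $K$ is a density. So the estimator is well defined on an event determined by $\mathscr D$ whose probability tends to one, and we work on that event. The first row of $(\mu_{j+l})^{-1}$ is $(\mu_4,0,-\mu_2,0)/(\mu_4-\mu_2^2)$. Therefore, uniformly over $i\in N$ and $|t_{ik}|\le1$,

$$
A_{ik}=\Gamma^{-1}+o_P(1),\qquad w_i=\Gamma_{pp}^{-1}K^*(t_i)+o_P(1)K(t_i).
\tag{4.5}
$$

*The bias.* Let $\beta_i=E\{\hat{\mathbf a}_0(U_i)\mid\mathscr D\}-\mathbf a(U_i)$. The least-squares fit (2.1) reproduces linear coefficient functions exactly, so only the Taylor remainder of $\mathbf a$ at $U_i$ contributes to $\beta_i$. By condition 2, (4.5) and (4.2), uniformly in $i\in N$,

$$
\beta_i=\frac{h_0^2}2\sum_kK_{ik}t_{ik}^2A_{ik}\mathbf X_k\mathbf X_k^T\{\mathbf a''(u_0)+o(1)\}
=\frac{h_0^2}2\{\mu_2\mathbf a''(u_0)+o_P(1)\}.
\tag{4.6}
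$$

The expression in braces in (2.2) has conditional mean $X_{ip}a_p(U_i)-\mathbf X_i^TQ\beta_i$, and the second fit reproduces cubics exactly. The conditional bias is therefore

$$
\frac{h_2^4}{4!}\cdot\frac1{nh_2}\sum_iw_it_i^4X_{ip}^2\{a_p^{(4)}(u_0)+o(1)\}
-\frac1{nh_2}\sum_iw_i\,e^T\mathbf X_i\mathbf X_i^TQ\beta_i .
\tag{4.7}
$$

By (4.5), (4.6) and (4.1), this equals

$$
\frac{h_2^4}{4!}\,a_p^{(4)}(u_0)\int t^4K^*-\frac{\mu_2h_0^2}{2\Gamma_{pp}}\,e^T\Gamma Q\,\mathbf a''(u_0)+o_P(h_2^4+h_0^2),
$$

which is (3.2).

*The variance.* Insert (4.5) in (2.3). Then apply (4.4) with $L=K$, $G=K^*$ and the roles of $i$ and $k$ exchanged:

$$
\begin{aligned}
\ell_k&\simeq\Gamma_{pp}^{-1}e^T\Big[K^*(t_k)I_p-\Big\{\sum_iK_{ik}K^*(t_i)\mathbf X_i\mathbf X_i^T\Big\}Q\Gamma^{-1}\Big]\\
&\simeq\Gamma_{pp}^{-1}K^*(t_k)\,e^T(I_p-\Gamma Q\Gamma^{-1})\\
&=K^*(t_k)\,e^T\Gamma^{-1}.
\end{aligned}
\tag{4.8}
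$$

The last step is the identity $I_p-\Gamma Q\Gamma^{-1}=\Gamma ee^T\Gamma^{-1}$.

By (2.3), the estimator minus its conditional mean is $(nh_2)^{-1}\sum_k\ell_k\mathbf X_k\varepsilon_k$. Write this as $V+R$, where

$$
V=\frac1{nh_2}\sum_kK^*(t_k)\,e^T\Gamma^{-1}\mathbf X_k\varepsilon_k .
$$

Given $\mathscr D$, the errors are independent and centered, with variances $\sigma^2(u_0)+o(1)$ uniformly over $N$. Thus (4.8) gives

$$
nh_2\operatorname{var}(R\mid\mathscr D)\le C\,\|\ell_k-K^*(t_k)e^T\Gamma^{-1}\|_n^2=o_P(1),
$$

and (4.1) with $G=K^{*2}$ gives

$$
nh_2\operatorname{var}(V\mid\mathscr D)=\sigma^2(u_0)\,e^T\Gamma^{-1}e\int K^{*2}+o_P(1).
$$

The conditional covariance of $V$ and $R$ is $o_P\{(nh_2)^{-1}\}$ by the Cauchy–Schwarz inequality. With (3.1), this proves (3.3). □

**4.3. Unbounded kernels.** Now assume only condition 4. We check that the same calculation holds when the approximations at scale $h_0$ are taken in $\|\cdot\|_n$.

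*The averages.* Formula (4.1) extends to integrable $G$. Indeed, replacing $G$ by a bounded $\tilde G$ changes the left side by at most $C\int|G-\tilde G|$ in mean.

Formula (4.4) extends to square-integrable $L$ and $G$ with the same supports as before. To see this, take $g$, $\tau$ and $Z_k$ from the proof of (4.2), and let $J(t)=\int L^2(x)G^2(t+\rho x)\,dx$. Then

$$
\int J=\int L^2\int G^2,\qquad \int g^2(U_i,v)\,dv=\frac{J(t_i)}{h_0},\qquad \Big\{\int|g(U_i,v)|\,dv\Big\}^2\le2J(t_i).
$$

Conditionally on $(U_i,\mathbf X_i)$, the error $\zeta_i=n^{-1}\sum_kg(U_i,U_k)Z_k-\Gamma\int g(U_i,v)\,dv$ has four parts.

- The term $k=i$ has norm at most $|L(0)G(t_i)|\tau/(nh_0)$.
- The sum of the other terms has variance at most $C\tau^2J(t_i)/(nh_0)$ in each entry.
- Truncation shifts the mean of that sum by at most $\{C\tau^2J(t_i)/(nh_0)\}^{1/2}$. This follows from Cauchy–Schwarz and $E|\mathbf X_k\mathbf X_k^T-Z_k|^2\le C\tau^2/n$.
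- The untruncated mean is within $o(1)J(t_i)^{1/2}$ of $\Gamma\int g(U_i,v)\,dv$, by condition 3.

Hence $E(|\zeta_i|^2\mid U_i,\mathbf X_i)\le o(1)\{G^2(t_i)+J(t_i)\}$ with a nonrandom $o(1)$, and $\zeta_i\simeq0$ by (4.3). Continuity of translation gives (4.4) as before.

*The weights.* The expansion of $w_i$ in (4.5) used only (4.1), so it still holds. By (4.4),

$$
S_i\simeq S,\qquad T_i:=\sum_kK_{ik}|\mathbf X_k|^2\simeq\operatorname{tr}\Gamma .
$$

In the positive semidefinite order, $S_i$ dominates the Gram matrix formed with $\min(K,1)$. By Lemma 1, that matrix converges uniformly over $N$ to a positive definite limit. Hence $\max_{i\in N}|S_i^{-1}|=O_P(1)$.

Put $\Delta_i=|S_i^{-1}-S^{-1}|$, so that $\Delta_i\le|S_i^{-1}|\,|S_i-S|\,|S^{-1}|$. It follows that

$$
\bar\Delta:=\max_{i\in N}\Delta_i=O_P(1),\qquad \Delta_i\simeq0,\qquad \Delta_iT_i\simeq0 .
$$

Moreover, $|A_{ik}-\Gamma^{-1}|\le2\Delta_i$ whenever $|t_{ik}|\le1$.

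*The bias.* In the sum in (4.6), replacing $A_{ik}$ by $\Gamma^{-1}$ and dropping the $o(1)$ costs at most $C\Delta_iT_i+o(1)T_i\simeq0$. So $h_0^{-2}\beta_i\simeq\frac12\mu_2\mathbf a''(u_0)$ by (4.4). Since $\|w\|_n=O_P(1)$, Cauchy–Schwarz shows that this suffices in (4.7).

*The variance.* Only the first line of (4.8) remains to be checked. Its error is at most $o_P(1)\{K(t_k)+D_k\}+O_P(1)d_k$, where

$$
D_k=\sum_iK_{ik}K(t_i)|\mathbf X_i|^2,\qquad d_k=\sum_iK_{ik}K(t_i)|\mathbf X_i|^2\Delta_i\le\bar\Delta D_k .
$$

By (4.4), $D_k\simeq K(t_k)\operatorname{tr}\Gamma$. Thus $\|D\|_n$ and $\|d\|_n$ are $O_P(1)$, and it is enough to show that $d_k\simeq0$.

Let $\langle\cdot,\cdot\rangle_n$ be the inner product associated with $\|\cdot\|_n$. Interchanging sums gives

$$
\langle d,1\rangle_n=\langle K(t_i),\Delta_iT_i\rangle_n=o_P(1).
$$

For fixed $m>0$, the bound $K\le m+(K-m)_+$ then yields

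$$
\|d\|_n^2\le\bar\Delta\langle d,D\rangle_n
\le\bar\Delta\operatorname{tr}\Gamma\,\big\{m\langle d,1\rangle_n+\|d\|_n\,\|(K(t_k)-m)_+\|_n\big\}+o_P(1).
$$

By (4.3), $E\|(K(t_k)-m)_+\|_n^2\le C\int(K-m)_+^2$, which tends to zero as $m\to\infty$. Letting first $n$ and then $m$ tend to infinity gives $d_k\simeq0$. This completes the proof of Theorem 1. □
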